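\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Fewer projections than operators for systems of variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the projections needed to find a common $\eps$-solution of $N$ variational
inequalities which share a bounded feasible set and have a common solution. The operators are
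known, work that does not involve the set is free, and the dimension is unrestricted. For
inverse strongly monotone operators and small relative accuracy $\eps$, the optimal
deterministic count has order $(N/\eps^2)^{1/2}$ when $N\ge\eps^{-2}$. The optimal randomized
count has order $(N/\eps^2)^{1/3}$, up to a factor $\log N$, when $N\ge\eps^{-10}$. Both lower
bounds hold already for gradients of convex quadratic functions. If the operators are only
monotone and Lipschitz continuous, order $N$ projections are necessary at a fixed accuracy,
even with randomization.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $C$ be a closed convex subset of a real Hilbert space $H$ and let $A_1,\ldots,A_N:H\to H$.
We study the problem of common solutions to variational inequalities (CSVIP), which asks for
$x^*\in C$ with
\begin{equation}\label{CSVIP}
\ip{A_ix^*}{y-x^*}\ge0,\quad\forall y\in C,\ i=1,\ldots,N.
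\end{equation}
This model covers common minimizers of smooth convex functions and, by Corollary \ref{cor}
below, systems of equilibrium problems with differentiable convex sections; see
\cite{AH,CGRS,Hieu} for further examples. When $C$ is complicated, the expensive operation is
the metric projection $P_C$. Our question is how many projections the system requires.

We give two schemes for inverse strongly monotone operators. Let $A$ be the mean of the $A_i$
and let $\gamma$ be a large step size. Both schemes are built on the Douglas--Rachford step
\cite{LM}
\begin{equation}\label{scheme}
\left\{
\begin{array}{l}
p=(\Id+\gamma A)^{-1}s,\\
y=P_C\big(p-\gamma(Ap+v)\big),\\
s^+=s+y-p.
\end{array}
\right.
\end{equation}
The first is deterministic. It takes $v=0$, with relaxation, anchoring and restarts (Algorithm
\ref{alg1}). The second is randomized. Its perturbation $v$ gives extra weight to a random
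group of operators, so that two projections test all members of the group at once (Algorithms
\ref{alg2} and \ref{alg3}).

Censor, Gibali, Reich and Sabach \cite{CGRS} solved \eqref{CSVIP} by a hybrid form of the
extragradient method \cite{Kor}, with two projections for each operator in each iteration.
Extending a method of Malitsky and Semenov \cite{MS} to systems of equilibrium problems, Hieu
\cite{Hieu} removed the second one. For \eqref{CSVIP}, his iteration reads
\begin{equation}\label{hieu}
\left\{
\begin{array}{l}
y^i_{n+1}=P_C(x_n-\lambda A_iy^i_n),\quad i=1,\ldots,N,\\
x_{n+1}=P_{C_n\cap Q_n}(x_0),
\end{array}
\right.
\end{equation}
where $C_n\cap Q_n$ is an intersection of halfspaces. A single iteration of \eqref{hieu} still
projects $N$ times onto the same set $C$, and so does one sweep of its cyclic variant.

Another known device is to replace the system by one inequality for the mean operator. For a
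consistent inverse strongly monotone system this preserves the solution set, although it fails
for general monotone problems; see \cite{Ha} and the references there. But an error in one
inequality is divided by $N$ in the mean. A method with rate $O(1/n)$, such as that of
\cite{Dia}, therefore again gives a bound linear in $N$. For gradients, Nesterov's method
\cite{Nes} applied to the mean gives order $\sqrt N$.

Calls to the feasible set have been counted separately for a single problem, for instance in
\cite{JN,TJNO}. Sharp bounds for problems with $N$ components, such as \cite{CJJS,Zhou}, count
evaluations of the components and are at least linear in $N$. We know of no earlier lower bound
on the growth in $N$ of the number of projections onto a shared set, and of no dimension-free
upper bound below $\sqrt N$, even for gradients.

Under the conditions (A1)--(A4) of Section \ref{pre}, and for relative accuracy
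$\eps\le2^{-8}$, we obtain the following dimension-free bounds on the number of projections.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Methods & Sufficient (all $N$) & Necessary ($N\ge\eps^{-2}$)\\
\hline
deterministic & $480\,(N/\eps^2)^{1/2}$ & $2^{-11}(N/\eps^2)^{1/2}$\\
randomized & $O\big(((N/\eps^2)^{1/3}+\eps^{-4})\log 2N\big)$ & $2^{-9}(N/\eps^2)^{1/3}$\\
\hline
\end{tabular}
\end{center}
These are Theorems \ref{thm.det}--\ref{thm.lower}. The deterministic upper bound is the easy
part; the main work lies in the other three entries. Theorem \ref{thm.mono} shows that for
merely monotone Lipschitz operators every method needs at least $3N/4-16$ projections when
$\eps\le1/16$. So the factor $N$ in \eqref{hieu} cannot be avoided in the generality of
\cite{Hieu}.

The exponent $1/3$ has a simple source. With $O(T)$ projections the mean error can be brought
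to $T^{-2}$. One operator with error $\eps^2$ then stands out in a group of about $\eps^2T^2$
operators, and $T$ such groups cover $\eps^2T^3$ operators. Pooled testing goes back to Dorfman
\cite{Dor}. We also borrow the use of a reference point from variance reduction \cite{JZ} and
the leave-one-out comparison from stability analysis \cite{BE}. The lower bounds use resisting
oracles \cite{NY} and hidden random directions \cite{WS}.

\section{Preliminaries}\label{pre}

This section fixes the problem class and the cost model, and collects the known facts we need.

\begin{definition}
Let $L>0$. An operator $A:H\to H$ is called
\begin{itemize}
\item[i.] monotone if $\ip{Ax-Ay}{x-y}\ge0$ for all $x,y\in H$;
\item[ii.] $1/L$-inverse strongly monotone if $L\ip{Ax-Ay}{x-y}\ge\|Ax-Ay\|^2$ for all
$x,y\in H$;
\item[iii.] firmly nonexpansive if it is $1$-inverse strongly monotone.
\end{itemize}
\end{definition}
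Property ii.\ implies that $A$ is monotone and $L$-Lipschitz continuous. It holds for every
$L$-Lipschitz gradient of a convex function \cite{BC}. Our standing conditions are:
\begin{itemize}
\item[(A1).] $C$ is nonempty, closed, convex and contained in $\{x:\|x\|\le R\}$;
\item[(A2).] each $A_i$ is $1/L$-inverse strongly monotone on $H$;
\item[(A3).] $\|A_i0\|\le LR$ for each $i$;
\item[(A4).] the solution set $F$ of \eqref{CSVIP} is nonempty.
\end{itemize}
Condition (A3) can always be met by increasing $L$. For $0<\eps\le1$, an
\emph{$\eps$-solution} is a point $x\in C$ with
$$
\gap_i(x):=\sup_{y\in C}\ip{A_ix}{x-y}\le\eps LR^2,\quad i=1,\ldots,N.
$$
Replacing $C$ by $C/R$ and $A_i$ by $A_i(R\,\cdot)/(LR)$ reduces everything to $L=R=1$.

\begin{definition}\label{def.method}
A \emph{deterministic method with $n$ projections} is given $A_1,\ldots,A_N,L,R,\eps$, but not
$C$. For $t=1,\ldots,n$ it chooses any $w_t\in H$, as a function of the earlier answers, and
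receives $P_Cw_t$. It then returns a point of $H$. A \emph{randomized method with $n$
projections} is a random choice of such a method, made independently of $C$, whose success on
each instance is a measurable event. A method \emph{solves} a class of instances if on each of
them it returns an $\eps$-solution with probability at least $3/4$.
\end{definition}

The next lemma is standard; see \cite{BC}.

\begin{lemma}\label{lem.proj}
Let $C$ be nonempty, closed and convex.
\begin{itemize}
\item[\rm i.] $y=P_Cw$ if and only if $y\in C$ and $\ip{w-y}{z-y}\le0$ for all $z\in C$.
\item[\rm ii.] $P_C$ is firmly nonexpansive. If $A:H\to H$ is monotone and Lipschitz continuous
and $\gamma>0$, then $(\Id+\gamma A)^{-1}$ is defined on $H$ and firmly nonexpansive.
\item[\rm iii.] If $P$ is firmly nonexpansive, then $2P-\Id$ is nonexpansive.
\end{itemize}
\end{lemma}

We also need Lieder's estimate for the Halpern iteration.

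\begin{lemma}[\cite{Lie}]\label{lem.halpern}
Let $U:H\to H$ be nonexpansive, $Us^*=s^*$ and
$s_{k+1}=\frac1{k+2}s_0+\frac{k+1}{k+2}Us_k$. Then
$\|s_k-Us_k\|\le2\|s_0-s^*\|/(k+1)$ for all $k\ge0$.
\end{lemma}
By induction, this sequence also satisfies $\|s_k-s^*\|\le\|s_0-s^*\|$.

\section{Convergence analysis}\label{main}

Throughout this section (A1)--(A4) hold with $L=R=1$. Fix $x^*\in F$ and put
$$
u_i=A_ix^*,\qquad \ell_i(x)=\ip{u_i}{x-x^*},\qquad D_i(x)=\|A_ix-u_i\|^2+\ell_i(x).
$$
These quantities appear only in the analysis. For a nonempty index set $I$, the symbols
$A_I,u_I,\ell_I,D_I$ denote arithmetic means over $i\in I$. We have $\|u_i\|\le2$, and for
$x\in C$,
\begin{gather}
0\le\ell_i(x)\le D_i(x)\le\ip{A_ix}{x-x^*},\qquad \|A_Ix-u_I\|^2\le D_I(x),\label{eq.D}\\
\gap_i(x)\le W_i(x):=2\|A_ix-u_i\|+\ell_i(x).\label{eq.W}
\end{gather}
Here \eqref{eq.D} follows from \eqref{CSVIP}, (A2) and the convexity of $\|\cdot\|^2$. For
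\eqref{eq.W}, write $\ip{A_ix}{x-y}=\ip{A_ix-u_i}{x-y}+\ell_i(x)-\ell_i(y)$.

Both schemes rest on one estimate for the step \eqref{scheme}.

\begin{lemma}\label{lem.central}
Let $\gamma>0$ and $s,v\in H$. Put $p=(\Id+\gamma A_I)^{-1}s$, $w=p-\gamma(A_Ip+v)$, $y=P_Cw$,
$d=y-p$ and $s^*=x^*+\gamma u_I$. Then $\theta:=\ip{w-y}{y-x^*}\ge0$ and
\begin{equation}\label{eq.central}
\theta+\gamma\ip{u_I+v}{y-x^*}+\frac{\gamma}{|I|}\sum_{i\in I}\|A_ip-u_i\|^2+\|d\|^2
\le\ip{d}{s^*-s}.
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lem.proj}.i.\ gives $\theta\ge0$. Let $g=A_Ip-u_I$, so that
$s-s^*=p-x^*+\gamma g$. Then
$$
\theta+\gamma\ip{u_I+v}{y-x^*}=-\ip{d+\gamma g}{d+p-x^*}
=-\|d\|^2+\ip{d}{s^*-s}-\gamma\ip{g}{p-x^*}.
$$
It remains to apply (A2) to each term of $\ip g{p-x^*}$.
\end{proof}

\begin{algorithm}[Averaging]\label{alg1}
\textbf{Initialization.} Given $I\ne\emptyset$ and $\sigma\in(0,1]$, set $c=P_C0$ and
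$\gamma=1/4$.\\
\textbf{Step 1.} Set $s_0=c+\gamma A_Ic$. For $k=0,\ldots,80\gamma-1$ compute
$$
p_k=(\Id+\gamma A_I)^{-1}s_k,\quad y_k=P_C(p_k-\gamma A_Ip_k),\quad
s_{k+1}=\frac{s_0+(k+1)(s_k+2y_k-2p_k)}{k+2}.
$$
\textbf{Step 2.} Set $c:=y_{80\gamma-1}$ and then $\gamma:=2\gamma$. If $\gamma\ge1/\sigma$,
return $c$. Otherwise repeat Step 1.
\end{algorithm}

\begin{lemma}\label{lem.avg}
Algorithm \ref{alg1} uses at most $160/\sigma$ projections and returns $c\in C$ with
$D_I(c)\le\sigma^2$.
\end{lemma}
\begin{proof}
We show that $D_I(c)\le\gamma^{-2}$ holds initially and after each Step 2. Initially
$D_I(c)\le8\le\gamma^{-2}$. Suppose the inequality holds before Step 1. Then
$\|s_0-s^*\|\le3$ by \eqref{eq.D}. The mapping
$$
U=(2P_C-\Id)\big(2(\Id+\gamma A_I)^{-1}-\Id\big)
$$
is nonexpansive and satisfies $Us_k=s_k+2(y_k-p_k)$. It fixes $s^*$ because $\ell_I\ge0$ on
$C$. For $k=80\gamma-1$, Lemma \ref{lem.halpern} gives $\|y_k-p_k\|\le3/(80\gamma)$, and
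$\|s_k-s^*\|\le3$. By \eqref{eq.central} with $v=0$,
$$
\ell_I(y_k)+\frac1{|I|}\sum_{i\in I}\|A_ip_k-u_i\|^2\le\frac{9}{80\gamma^2}.
$$
Since each $A_i$ is nonexpansive,
$D_I(y_k)\le\big(\frac{18}{80}+\frac{18}{6400}\big)\gamma^{-2}\le(2\gamma)^{-2}$, as required.
If $\bar\gamma<1/\sigma$ is the last value used in Step 1, the number of projections is
$1+80(\frac14+\frac12+\cdots+\bar\gamma)\le160\bar\gamma$.
\end{proof}

\begin{theorem}\label{thm.det}
Under {\rm(A1)--(A4)}, Algorithm \ref{alg1} with $I=\{1,\ldots,N\}$ and
$\sigma=\eps/(3\sqrt N)$ returns an $\eps$-solution after at most $480\sqrt N/\eps$
projections.
\end{theorem}
\begin{proof}
The numbers $D_i(c)$ are nonnegative and their sum is at most $N\sigma^2=\eps^2/9$. By
\eqref{eq.W}, $\gap_i(c)\le2\eps/3+\eps^2/9\le\eps$.
\end{proof}

To go below $\sqrt N$ we stop Algorithm \ref{alg1} early and look for the indices whose error
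$D_i(c)$ is still large. The next procedure does this with $2T$ projections.

\begin{algorithm}[Screening]\label{alg2}
\textbf{Initialization.} The inputs are a set $I$ of size $m\ge1$, a point $c\in C$, a number
$\tau\in(0,1]$ and an integer $T\ge2$. Set $a_i=A_ic$, $s_1=c+TA_Ic$ and
$$
\kappa=\frac{T^2\tau^2}{128m},\qquad
v(G)=\frac1{2m}\sum_{i\in I}(T\mathbf 1_{i\in G}-1)a_i\quad(G\subset I).
$$
Perform the following steps for $t=1,\ldots,T$.\\
\textbf{Step 1.} Draw $G_t,G_t'\subset I$, putting each index into each set independently with
probability $1/T$.\\
\textbf{Step 2.} Compute $p_t=(\Id+TA_I)^{-1}s_t$ and
$$
y_t=P_C\big(p_t-TA_Ip_t-Tv(G_t)\big),\quad y'_t=P_C\big(p_t-TA_Ip_t-Tv(G'_t)\big),\quad
s_{t+1}=s_t+y_t-p_t.
$$
\textbf{Step 3.} Mark every $i\in G_t$ for which
\begin{equation}\label{eq.test}
\ip{a_i}{c-y_t}\ge\tau/2\qquad\text{or}\qquad\ip{a_i}{y'_t-y_t}\ge\kappa.
\end{equation}
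\end{algorithm}

\begin{lemma}\label{lem.screen}
Let $K=2^{21}$. Suppose that $D_I(c)\le T^{-2}$ and
\begin{equation}\label{eq.T}
T^2\le m,\qquad T^3\tau\ge Km,\qquad T^{7/2}\tau^2\ge Km.
\end{equation}
Then Algorithm \ref{alg2} has the following properties.
\begin{itemize}
\item[\rm i.] Each $i\in I$ with $D_i(c)>\tau$ is marked with probability at least $1/64$.
\item[\rm ii.] The expected number of marked indices with $D_i(c)\le4/T^2$ is at most $m/512$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w_t,d_t,\theta_t$ be the quantities of Lemma \ref{lem.central} for $\gamma=T$, $s=s_t$ and
$v=v(G_t)$. We first prove that
\begin{equation}\label{eq.energy}
\sum_{t=1}^T\E\Big[\theta_t+\frac T2\ell_I(y_t)+\frac14\|d_t\|^2\Big]\le5.
\end{equation}
We have
$$
u_I+v(G_t)=\frac12u_I+\frac T{2m}\sum_{i\in G_t}u_i+\chi_t,\qquad
\chi_t=\frac1{2m}\sum_{i\in I}(T\mathbf 1_{i\in G_t}-1)(a_i-u_i).
$$
The vector $\chi_t$ has mean zero and is independent of $p_t$. Its terms are independent, so
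$\E\|\chi_t\|^2\le TD_I(c)/(4m)\le1/(4mT)$. Since every $\ell_i(y_t)$ is nonnegative,
$$
T\ip{u_I+v(G_t)}{y_t-x^*}\ge\frac T2\ell_I(y_t)+T\ip{\chi_t}{p_t-x^*}
-T^2\|\chi_t\|^2-\frac14\|d_t\|^2.
$$
Moreover $2\ip{d_t}{s^*-s_t}=\|s_t-s^*\|^2-\|s_{t+1}-s^*\|^2+\|d_t\|^2$, and
$\|s_1-s^*\|\le3$. Insert these relations in \eqref{eq.central}, take expectations and sum over
$t$. This bounds the left side of \eqref{eq.energy} by $9/2+T^2/(4m)\le5$. All three terms in
\eqref{eq.energy} are nonnegative.

i. Put $\mu=T^2/(2m)$. Let $\Omega$ be the event that $i$ belongs to none of the $2T$ random
sets. Then $\Prob(\Omega)=(1-1/T)^{2T}\ge1/16$. Define
$$
\Omega_t=\Omega\cap\{\ip{a_i}{y'_t-y_t}\ge0\}\cap\{\theta_t\le\mu\tau/4\}.
$$
Conditionally on $\Omega$, the points $y_t$ and $y'_t$ are exchangeable. Hence Markov's
inequality, \eqref{eq.energy} and \eqref{eq.T} give
\begin{equation}\label{eq.omega}
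\frac1T\sum_{t=1}^T\Prob(\Omega_t)\ge\frac1{32}-\frac{20}{T\mu\tau}
\ge\frac1{32}-\frac{40}K\ge\frac1{64}.
\end{equation}

Take an outcome in $\Omega_t$ and modify it by adding $i$ to $G_t$. This leaves $p_t$ and
$y'_t$ unchanged and replaces $y_t$ by $y^+=P_C(w_t-\mu a_i)$. We claim that $i$ is marked in
the modified outcome. Suppose that the first test in \eqref{eq.test} fails for $y^+$. As
$\ip{a_i}{c-x^*}\ge D_i(c)>\tau$, we get $\ip{a_i}{y^+-x^*}>\tau/2$. Applying Lemma
\ref{lem.proj}.i.\ first at $y^+$ and then at $y_t$, we obtain
\begin{align*}
\mu\tau/2<\mu\ip{a_i}{y^+-x^*}&\le\ip{w_t-y^+}{y^+-x^*}\\
&=\ip{w_t-y_t}{y^+-y_t}+\theta_t+\ip{y_t-y^+}{y^+-x^*}\\
&\le\mu\tau/4+2\|y_t-y^+\|.
\end{align*}
Thus $\|y_t-y^+\|\ge\mu\tau/8$. Because $P_C$ is firmly nonexpansive,
$$
\ip{a_i}{y_t-y^+}\ge\|y_t-y^+\|^2/\mu\ge\mu\tau^2/64=\kappa.
$$
Adding $\ip{a_i}{y'_t-y_t}\ge0$ shows that the second test holds for $y^+$. This proves the
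claim.

The modification is injective and multiplies the probability of an outcome by $1/(T-1)$. Its
images for different $t$ are disjoint. So i.\ follows from \eqref{eq.omega}.

ii. Let $D_i(c)\le4/T^2$, so that $\|a_i-u_i\|\le2/T$. By \eqref{eq.T}, $T\tau\ge K$. Hence
$\ip{a_i}{c-y_t}\le\ell_i(c)+4/T\le8/T<\tau/2$, and the first test never holds. For the second
test,
$$
\ip{a_i}{y'_t-y_t}\le\ell_i(y'_t)+\frac2T\|y'_t-y_t\|.
$$
The expected number in ii.\ is therefore at most
\begin{equation}\label{eq.false}
\frac1\kappa\sum_{t=1}^T\E\Big[\sum_{i\in G_t}\ell_i(y'_t)+\frac2T|G_t|\,\|y'_t-y_t\|\Big].
\end{equation}
The point $y'_t$ is independent of $G_t$ and has the same law as $y_t$. By \eqref{eq.energy},
$$
\sum_t\E\sum_{i\in G_t}\ell_i(y'_t)=\frac mT\sum_t\E\ell_I(y_t)\le\frac{10m}{T^2}.
$$
Given $p_t$, the points $y_t,y'_t$ are independent and identically distributed. Thus
$\sum_t\E\|y'_t-y_t\|^2\le2\sum_t\E\|d_t\|^2\le40$. Also $\E|G_t|^2\le2(m/T)^2$, so the
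Cauchy--Schwarz inequality gives $\sum_t\E\big[|G_t|\,\|y'_t-y_t\|\big]\le9m/\sqrt T$.
Consequently \eqref{eq.false} is at most
\[
\frac{28m}{\kappa T^{3/2}}=\frac{3584\,m^2}{T^{7/2}\tau^2}\le\frac{3584}K\,m\le\frac m{512}.
\qedhere
\]
\end{proof}

Repeated screening gives each operator its own approximate solution $c_i$. These points then
allow us to identify a violated inequality at any $x\in C$ without projecting.

\begin{algorithm}[The randomized method]\label{alg3}
\textbf{Initialization.} Set $I=\{1,\ldots,N\}$, $\tau=\eps^2/400$ and
$J=\lceil512\ln(16N)\rceil$.\\
\textbf{Step 1.} If $I=\emptyset$, go to Step 4. Otherwise put $m=|I|$ and
$$
T=\big\lceil(Km/\tau)^{1/3}+(Km/\tau^2)^{2/7}\big\rceil.
$$
If $T^2>m$, go to Step 3.\\
\textbf{Step 2.} Compute $c$ by Algorithm \ref{alg1} with $\sigma=1/T$. Run Algorithm
\ref{alg2} independently $J$ times. For each $i\in I$ marked in fewer than $J/128$ runs, set
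$c_i=c$ and remove $i$ from $I$. Return to Step 1.\\
\textbf{Step 3.} Compute $c$ by Algorithm \ref{alg1} with $\sigma=\sqrt{\tau/m}$, and set
$c_i=c$ for all $i\in I$.\\
\textbf{Step 4.} Set $x=P_C0$ and define
$$
\widehat W_i(x)=2\|A_ix-A_ic_i\|+\ip{A_ic_i}{x-c_i},\quad i=1,\ldots,N.
$$
While $\widehat W_i(x)>3\eps/4$ for some $i$, choose such an $i$ and set $x:=P_C(x-A_ix)$. Then
return $x$.
\end{algorithm}

\begin{lemma}\label{lem.final}
If $D_i(c_i)\le\tau$ for all $i$, then Step 4 returns an $\eps$-solution after at most
$1+300/\eps^2$ projections.
\end{lemma}
\begin{proof}
We have $\ip{A_ic_i}{x-c_i}-\ell_i(x)=\ip{A_ic_i-u_i}{x-c_i}-\ell_i(c_i)$. Hence
$|\widehat W_i-W_i|\le4\sqrt\tau+\tau\le\eps/4$ on $C$. By \eqref{eq.W}, the returned point is
an $\eps$-solution.

Consider a step $x^+=P_C(x-A_ix)$, and put $g=\|A_ix-u_i\|$ and $h=\|x^+-x\|$. By (A2),
$\ip{A_ix}{x^+-x^*}\ge\ell_i(x^+)+g^2-gh$. So Lemma \ref{lem.proj}.i.\ yields
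$$
\|x-x^*\|^2-\|x^+-x^*\|^2\ge h^2+2\ip{A_ix}{x^+-x^*}\ge\tfrac13(g^2+h^2)+2\ell_i(x^+).
$$
On the other hand, $\eps/2<W_i(x)\le2g+2h+\ell_i(x^+)$. Thus one of $g,h,\ell_i(x^+)$ exceeds
$\eps/10$, and the step decreases $\|x-x^*\|^2$ by more than $\eps^2/300$. Since
$\|P_C0-x^*\|\le1$, the bound follows.
\end{proof}

\begin{theorem}\label{thm.rand}
There is an absolute constant $M$ such that, under {\rm(A1)--(A4)} and for $0<\eps\le1$,
Algorithm \ref{alg3} returns an $\eps$-solution within
$$
M\big((N/\eps^2)^{1/3}+\eps^{-4}\big)\log 2N
$$
projections with probability at least $3/4$.
\end{theorem}
\begin{proof}
Whenever Step 2 is executed, the hypotheses of Lemma \ref{lem.screen} hold. At most $m/4$
indices have $D_i(c)>4/T^2$. By Lemma \ref{lem.screen}.ii.\ and Markov's inequality, the
expected number of other indices that stay in $I$ is at most $128\cdot m/512=m/4$. Number the
executions of Step 2 by $k=0,1,\ldots$. Let $m_k$ be the size of $I$ in execution $k$, with
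$m_k=0$ if that execution does not occur. Then $\E m_k\le2^{-k}N$.

By Lemma \ref{lem.screen}.i.\ and Chernoff's inequality, a given execution removes a given
index with $D_i(c)>\tau$ with conditional probability at most $e^{-J/512}\le1/(16N)$. The
probability that this ever happens is at most $\sum_k\E m_k/(16N)\le1/8$. In Step 3,
$D_i(c)\le mD_I(c)\le\tau$. So the hypothesis of Lemma \ref{lem.final} holds with probability at
least $7/8$.

An execution of Step 2 uses at most $(160+2J)T$ projections. By Jensen's inequality and
$\E m_k\le2^{-k}N$, the expected total over all executions is
$O\big(J((N/\tau)^{1/3}+(N/\tau^2)^{2/7})\big)$. Here
$$
(N/\tau^2)^{2/7}=\big((N/\tau)^{1/3}\big)^{6/7}(\tau^{-2})^{1/7}\le(N/\tau)^{1/3}+\tau^{-2}.
$$
In Step 3, the inequality $T^2>m$ forces $m=O(\tau^{-8/3})$. That step therefore uses
$O(\sqrt{m/\tau})=O(\tau^{-2})$ projections. With probability at least $7/8$, Steps 1--3 use at
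most eight times their expected number of projections. Lemma \ref{lem.final} completes the
proof.
\end{proof}

Stopping Algorithm \ref{alg3} at this budget gives a method in the sense of Definition
\ref{def.method}.

\begin{corollary}\label{cor}
Let $f_i:H\times H\to\R$ satisfy $f_i(x,x)=0$, with $f_i(x,\cdot)$ convex and differentiable.
Suppose that $C$ and the operators $A_ix=\nabla f_i(x,\cdot)(x)$ satisfy {\rm(A1)--(A3)}, and
that some $x^*\in C$ has $f_i(x^*,y)\ge0$ for all $y\in C$ and all $i$. Then Theorems
\ref{thm.det} and \ref{thm.rand} hold for the task of finding $x\in C$ with
$f_i(x,y)\ge-\eps LR^2$ for all $y\in C$ and all $i$.
\end{corollary}
\begin{proof}
The point $x^*$ minimizes each $f_i(x^*,\cdot)$ on $C$, so $x^*\in F$. By convexity,
$f_i(x,y)\ge\ip{A_ix}{y-x}$.
\end{proof}

\begin{remark}
Only projections onto $C$ are counted. The algorithms evaluate all $N$ operators and use exact
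resolvents of their means, which are unconstrained problems not involving $C$. We claim no
saving in that work. Unlike \eqref{hieu}, the algorithms do not aim at the particular solution
$P_F(x_0)$.
\end{remark}

\section{Optimality analysis}\label{lower}

The instances below lie in Euclidean spaces of large dimension. They can be placed in any
infinite-dimensional $H$ by composing the operators with the orthogonal projection onto a
subspace.

Call a point $z$ \emph{compatible} with a query $w$ and its answer $y$ if
$\ip{w-y}{z-y}\le0$. If $y=P_Xw$ for a compact convex set $X$ and $z$ is compatible, then $y$
is also the projection of $w$ onto $\conv(X\cup\{z\})$. In a product space, compatibility in
each factor implies compatibility. We shall answer the queries without using the common
solution, and then adjoin it as a compatible point.

The first lemma hides a point which is better than all visible points by a margin of order
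$n^{-2}$.

\begin{lemma}\label{lem.chain}
Let $n\ge1$ and $\omega=1/(32n^2)$. There exist a Euclidean space $Z$ and a random pair
$(X,z^*)$ with finitely many values, where the compact convex set $X$ and the point
$z^*=(a^*,b^*)$ lie in the ball of radius $2$ of $Z\times Z$, such that:
\begin{itemize}
\item[\rm i.] $\ip{b^*}{b-b^*}\ge\omega$ for all $(a,b)\in X$;
\item[\rm ii.] for every deterministic strategy making $n$ adaptive queries to $P_X$, the point
$z^*$ is compatible with all queries and answers with probability at least $9/10$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z=(\R^D)^n$ with $D$ large. Choose $v_1,\ldots,v_n$ independently, with $v_k$ uniform
among the $D$ coordinate vectors of the $k$th block. Put $\alpha=n^{-1/2}$,
$\beta=\alpha/(4n)$ and
$$
p_k=(\alpha v_k,\beta v_k),\qquad
\tilde p_k=\tfrac12\big((\alpha-\beta)v_k,(\alpha+\beta)v_k\big).
$$
Define $z_k=p_1+\cdots+p_{k-1}+\tilde p_k$ for $k\le n$, and $z_{n+1}=z^*=p_1+\cdots+p_n$.
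Since $\tilde p_k\perp p_k-\tilde p_k$,
\begin{equation}\label{eq.orth}
z_j-z_k\perp z_l\quad\text{for }l\le k<j.
\end{equation}
All $z_k$ and all differences $z_j-z_k$ have squared norm at most
$n(\alpha^2+\beta^2)\le17/16$. Let $\delta=1/(8n^2)$, and let $B_k$ be the closed ball with
centre $z_k$ and radius $\delta_k=(n+1-k)\delta$. Set $X_k=\conv(B_1\cup\cdots\cup B_k)$ and
$X=X_n$. These sets lie in the ball of radius $2$.

i. At the centre $z_k$, $k\le n$, the expression $\ip{b^*}{b-b^*}$ equals
$$
\beta(\alpha-\beta)/2-(n-k)\beta^2\ge\alpha\beta/2-n\beta^2=2\omega.
$$
On $B_k$ it decreases by at most $n\delta\|b^*\|=\delta/4=\omega$. As it is affine in $b$, this
proves i.

ii. Run the strategy with the $k$th query $w_k$ answered by $y_k=P_{X_k}w_k$. Then $w_k$
depends only on $v_1,\ldots,v_{k-1}$. Given these vectors, its component in the span of
$(v_l,0),(0,v_l)$, $l\ge k$, has expected squared norm at most $\|w_k\|^2/D$. This span
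contains $z_j-z_k$ for $j>k$. So if $D$ is large enough in terms of $n$, then with probability
at least $9/10$,
\begin{equation}\label{eq.small}
|\ip{w_k}{z_j-z_k}|\le\delta^2\|w_k\|/3\quad\text{for all }k<j\le n+1.
\end{equation}

Assume \eqref{eq.small}. We show that every point of $B_j$, $j>k$, is compatible with
$(w_k,y_k)$. This is clear if $w_k\in X_k$, so let $w_k\notin X_k$. The set $X_k$ is a union of
balls with radii at least $\delta$ and centres in $\conv\{z_1,\ldots,z_k\}$. Let $p$ be the
centre of one that contains $y_k$. Then $\|w_k-p\|\ge\delta$, and $w_k-y_k$ is a positive
multiple of $\nu=(w_k-p)/\|w_k-p\|$. Also $\|w_k\|\le\|w_k-p\|+2\le3\|w_k-p\|/\delta$. By
\eqref{eq.orth} and \eqref{eq.small}, $\ip\nu{z_j-z_k}\le\delta$. Therefore
$$
\ip\nu{z_j}+\delta_j\le\ip\nu{z_k}+\delta_k\le\ip\nu{y_k},
$$
which is the required compatibility. Hence $y_k=P_Xw_k$ for every $k$, so this run is the true
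run against $P_X$. The case $j=n+1$ gives the assertion about $z^*$.
\end{proof}

Next let $N\ge2$, and let $e_1,\ldots,e_N$ be the coordinate vectors of $\R^N$. In the space of
points $(r_0,r)\in\R\times\R^N$ define
$$
S_0=\conv\big(\{0\}\cup\{(1,\tfrac12(e_j+e_l)):j\ne l\}\big),\qquad
S_i=\conv\big(S_0\cup\{(1,e_i)\}\big).
$$
On $S_i$ we have $r\ge0$, $\sum_jr_j=r_0\le1$, and $r_j\le r_0/2$ for $j\ne i$. The midpoint
of two distinct points $(1,e_i)$ lies in $S_0$, so they cannot both be incompatible with
$(w,P_{S_0}w)$. Thus
\begin{equation}\label{eq.one}
\text{for each $w$, there is at most one $i$ with }P_{S_i}w\ne P_{S_0}w.
\end{equation}

We now define the operators. Fix $0<\eps\le2^{-8}$, $N\ge\eps^{-2}$ and $n\ge1$. Put
$h=256\eps\le1$ and $V=\R^{5n}$. The variables are $x=(z,y,r_0,r)$, where
$$
z=(a,b)\in Z\times Z,\qquad y=(q,\xi,\xi',\eta)\in\R^N\times V\times V\times V^N.
$$
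Let $A_j=\nabla\varphi_j$ for the convex quadratic functions
\begin{equation}\label{eq.phi}
\varphi_j(x)=\frac12\|b\|^2+\frac12\|\xi'+\eta_j\|^2+\frac12(r_j+hq_j-h)^2+\frac h2r_0,
\quad j=1,\ldots,N.
\end{equation}
These functions do not depend on any of the hidden data.

\begin{lemma}\label{lem.inst}
Let $(X,z^*)$ be any value of the pair in Lemma \ref{lem.chain}. Let a nonempty compact convex
set $Y$ and a point $y^*=(e_i,\xi^*,0,\eta^*)$ lie in the ball of radius $3$. Suppose that on
$Y$
\begin{equation}\label{eq.Y}
0\le h^2q_j\le\omega+\ip{\eta_j^*}{\xi'+\eta_j-\eta_j^*},\quad j=1,\ldots,N.
\end{equation}
Define $C=\conv\big((X\times Y)\cup\{(z^*,y^*)\}\big)\times S_i$, and call this an instance
with index $i$. Then:
\begin{itemize}
\item[\rm i.] conditions {\rm(A1)--(A4)} hold with $L=2$ and $R=4$;
\item[\rm ii.] for any point $x$, there are at most $N/100$ indices $i$ such that $x$ is an
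$\eps$-solution of some instance with index $i$.
\end{itemize}
\end{lemma}
\begin{proof}
i. Points of $C$ have squared norm at most $4+9+2<16$. The Hessian of $\varphi_j$ is positive
semidefinite with norm at most $2$, and $\|A_j0\|\le2$. For $x^*=(z^*,y^*,0,0)$ and $j\ne i$,
$$
\ip{A_jx^*}{x-x^*}=\Big[\ip{b^*}{b-b^*}+\ip{\eta_j^*}{\xi'+\eta_j-\eta^*_j}-h^2q_j\Big]
+h\Big[\frac{r_0}2-r_j\Big].
$$
For $j=i$ the same formula holds with the terms $-h^2q_j$ and $-r_j$ deleted. The first bracket
vanishes at $(z^*,y^*)$. It is nonnegative on $X\times Y$ by Lemma \ref{lem.chain}.i.\ and
\eqref{eq.Y}. The second bracket is nonnegative on $S_i$. So $x^*\in F$.

ii. Let $x\in C$ have $q_i\le1/8$ and $r_i\le h/8$. Testing with the point $(z,y,1,e_i)\in C$
gives
$$
\gap_i(x)\ge(h-hq_i-r_i)(1-r_i)-\frac h2(1-r_0)\ge\frac{21h}{32}-\frac h2>\frac h8=\eps LR^2.
$$
Thus an $\eps$-solution must have $q_i>1/8$ or $r_i>h/8$. A point that is feasible for some
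instance has $\|q\|\le3$, $r\ge0$ and $\sum_jr_j\le1$. So at most $576+8/h$ indices qualify.
This is at most $N/100$ because $N\ge2^{16}/h^2$.
\end{proof}

Against randomized methods, the margin $\omega$ alone will pay for the coordinates $q_j$ in
\eqref{eq.Y}. Against a deterministic method we can also fit the vectors $\eta_j^*$ to the
queries. The following lemma does this.

\begin{lemma}\label{lem.resist}
Let $\beta=2\sqrt{n/N}$. There is a deterministic rule which answers $n$ successive queries
$w_t\in\R^N\times V\times V$ by points $y_t=(q_t,\xi_t,\xi'_t)$ with $q_t\ge0$ and
$\|y_t\|\le2$, and which finally produces $g_1,\ldots,g_N\in V$ of norm at most $\beta$, such
that:
\begin{itemize}
\item[\rm i.] each $y_t$ is the projection of $w_t$ onto $\conv\{y_1,\ldots,y_n\}$;
\item[\rm ii.] $q_{t,j}\le2\beta\ip{g_j}{\xi'_t}$ for all $t$ and $j$;
\item[\rm iii.] for at least $3N/4$ indices $i$, the point $(e_i,g_i/\beta,0)$ is compatible
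with every pair $(w_t,y_t)$.
\end{itemize}
\end{lemma}
\begin{proof}
Start with $O_0=\{y=(q,\xi,\xi'):q\ge0,\ \|y\|\le2\}$ and $g_j^0=0$. On receiving $w_t$, choose
a unit vector $\zeta_t\in V$ orthogonal to $\zeta_1,\ldots,\zeta_{t-1}$ and to both
$V$-components of $w_1,\ldots,w_t$ and of $y_1,\ldots,y_{t-1}$. These are fewer than $5n$
conditions. Define
\begin{gather*}
\Lambda_t(y)=\big(q_j-2\beta\ip{g_j^{t-1}}{\xi'}\big)_{j=1}^N,\qquad
\psi_t(y)=\beta\ip{\zeta_t}{\xi+\xi'},\\
M_t=\{\mu\in\R^N:\mu\ge0,\ \|\mu\|\le1,\ \mu_j^2\le\beta^2-\|g_j^{t-1}\|^2\text{ for all }j\},\\
K_t=\{y:\psi_t(y)\ge0\text{ and }\Lambda_t(y)\le\psi_t(y)\mu\text{ for some }\mu\in M_t\},
\end{gather*}
where vectors are compared coordinatewise. As $M_t$ is compact and convex, $K_t$ is a closed
convex cone. Answer with $y_t=P_{O_{t-1}\cap K_t}w_t$. Choose $\mu_t\in M_t$ with
$\Lambda_t(y_t)\le\psi_t(y_t)\mu_t$, taking $\mu_t=0$ if $\psi_t(y_t)=0$. Then set
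$$
g_j^t=g_j^{t-1}+\mu_{t,j}\zeta_t,\qquad \Pi_t=\{y:\ip{w_t-y_t}{y-y_t}\le0\},\qquad
O_t=O_{t-1}\cap\Pi_t.
$$
Lemma \ref{lem.proj}.i.\ gives
\begin{equation}\label{eq.keep}
O_{t-1}\cap K_t\subset O_t.
\end{equation}
By induction $0\in O_t$ and $\|g_j^t\|\le\beta$, so the rule is well defined. Put $g_j=g_j^n$.

ii. Consider the isometry that exchanges the $\zeta_t$-coordinates of $\xi$ and $\xi'$. It
fixes $w_t$ and preserves $O_{t-1}$ and $K_t$, so it fixes $y_t$. Hence
\begin{equation}\label{eq.sym}
\psi_t(y_t)=2\beta\ip{\zeta_t}{\xi_t}=2\beta\ip{\zeta_t}{\xi'_t}.
\end{equation}
The choice of $\mu_t$ now gives $q_{t,j}\le2\beta\ip{g_j^t}{\xi'_t}$. Later vectors $\zeta_l$
are orthogonal to $\xi'_t$, so this remains true with $g_j^l$ for every $l\ge t$.

i. For $l>t$ we have just seen that $\Lambda_l(y_t)\le0$, and also $\psi_l(y_t)=0$. Thus
$y_t\in K_l$. By \eqref{eq.keep}, all answers lie in $O_n$, and so in every $\Pi_l$. Now apply
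Lemma \ref{lem.proj}.i.

iii. We have $\sum_j\|g_j\|^2=\sum_t\|\mu_t\|^2\le n=\beta^2N/4$. So at least $3N/4$ indices
satisfy $\|g_i\|<\beta$. Fix such an $i$ and put $\bar y=(e_i,g_i/\beta,0)$. Then
$\|\bar y\|^2<2$ and $\bar y\in O_0$. Assuming $\bar y\in O_{t-1}$, we show that
$\bar y\in\Pi_t$.

Let $\bar\zeta=(0,\zeta_t/\beta,0)$. Translation along $\bar\zeta$ preserves
$\Pi_1,\ldots,\Pi_{t-1}$. For $\lambda>0$ and $0<\delta<1$ put
$$
y^\delta=(1-\delta)y_t+\delta(\bar y+\lambda\bar\zeta),\qquad \pi=(1-\delta)\psi_t(y_t).
$$
Since $\Lambda_t(\bar y+\lambda\bar\zeta)=e_i$ and
$\psi_t(\bar y+\lambda\bar\zeta)=\mu_{t,i}+\lambda$, the point $y^\delta$ lies in $K_t$ as soon
as
$$
\mu':=\frac{\pi\mu_t+\delta e_i}{\pi+\delta(\mu_{t,i}+\lambda)}\in M_t.
$$
If also $y^\delta\in O_{t-1}$, then \eqref{eq.keep} gives $y^\delta\in\Pi_t$, which means that
$\bar y+\lambda\bar\zeta\in\Pi_t$. There are two cases.

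Suppose that $\psi_t(y_t)>0$. Take any $\lambda>0$ so small that
$\bar y+\lambda\bar\zeta\in O_{t-1}$. Then $y^\delta\in O_{t-1}$. For small $\delta$ we have
$\delta\le2\lambda\pi$, and so
$$
\|\pi\mu_t+\delta e_i\|^2\le\pi^2+2\delta\pi\mu_{t,i}+\delta^2
\le\big(\pi+\delta(\mu_{t,i}+\lambda)\big)^2.
$$
Thus $\|\mu'\|\le1$. For $j\ne i$ we have $\mu'_j\le\mu_{t,j}$. Finally, $\mu'_i\to\mu_{t,i}$
as $\delta\to0$, and $\mu_{t,i}^2<\beta^2-\|g_i^{t-1}\|^2$ because $\|g_i\|<\beta$. So
$\mu'\in M_t$ for small $\delta$, and $\bar y+\lambda\bar\zeta\in\Pi_t$. Letting $\lambda\to0$
gives $\bar y\in\Pi_t$.

Suppose that $\psi_t(y_t)=0$. Then $\mu_t=0$, and $\mu'=e_i/\lambda\in M_t$ for a large
$\lambda$. By \eqref{eq.sym}, $\bar\zeta$ is orthogonal to $y_t$. It is also orthogonal to
$\bar y$ and $w_t$. Hence
$\|y^\delta\|^2\le4(1-\delta)+2\delta+\delta^2\lambda^2/\beta^2\le4$ for small $\delta$, and
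$y^\delta\in O_{t-1}$. So $\bar y+\lambda\bar\zeta\in\Pi_t$. As $\bar\zeta\perp w_t-y_t$, again
$\bar y\in\Pi_t$.
\end{proof}

\begin{theorem}\label{thm.lower}
Let $0<\eps\le2^{-8}$ and $N\ge\eps^{-2}$. Consider the instances of {\rm(A1)--(A4)} in
Euclidean spaces of arbitrary dimension whose operators are gradients of convex quadratic
functions.
\begin{itemize}
\item[\rm i.] Every randomized method that solves this class uses at least
$2^{-9}(N/\eps^2)^{1/3}$ projections.
\item[\rm ii.] Every deterministic method that solves this class uses at least
$2^{-11}(N/\eps^2)^{1/2}$ projections.
\end{itemize}
\end{theorem}
\begin{proof}
We use the operators \eqref{eq.phi} and show that $n$ projections do not suffice, where
$$
n=\big\lfloor\tfrac18(N/h^2)^{1/3}\big\rfloor\ \text{ in i.},\qquad
n=\big\lfloor\tfrac18(N/h^2)^{1/2}\big\rfloor\ \text{ in ii.}
$$
Since $h=2^8\eps$, this implies the stated bounds. In both cases $1\le n\le N/2048$.

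i. Let $k=\lceil h^2/\omega\rceil=\lceil32h^2n^2\rceil$. Then
\begin{equation}\label{eq.count}
n(k+1)\le32h^2n^3+2n\le N/16+N/1024.
\end{equation}
Put
$$
Y=\Big\{(q,0,0,0):0\le q_j\le1/k\text{ for all }j,\ \sum_jq_j\le1\Big\},\qquad
y^*=(e_i,0,0,0).
$$
Condition \eqref{eq.Y} holds. Draw $(X,z^*)$ as in Lemma \ref{lem.chain}, draw $i$ uniformly
and independently, and form $C$ as in Lemma \ref{lem.inst}.

Run a deterministic method with the answers $P_{X\times Y\times S_0}w_t$. This run and its
output do not depend on $i$. With probability at least $9/10$, the point $z^*$ is compatible
with the first components of all queries and answers.

Consider one query. Let $\bar q$ be the $q$-component of the answer, and let $\nu$ be the
$q$-component of the query minus $\bar q$. Let $G$ be the index set of $k$ largest coordinates
of $\nu$. The point $(\mathbf 1_G/k,0,0,0)$ lies in $Y$. So for $i\notin G$,
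$$
\nu_i\le\ip\nu{\mathbf 1_G/k}\le\ip\nu{\bar q},
$$
which says that $y^*$ is compatible. Together with \eqref{eq.one}, each query thus excludes at
most $k+1$ indices. If $z^*$ is compatible and $i$ is not excluded, all answers are true
projections onto $C$.

By \eqref{eq.count} and Lemma \ref{lem.inst}.ii., the method succeeds on the random instance
with probability at most $\frac1{10}+\frac1{16}+\frac1{1024}+\frac1{100}<\frac15$. There are
finitely many instances. Averaging over the choices of a randomized method, we find one on
which it succeeds with probability below $1/5$.

ii. Let $\beta=2\sqrt{n/N}$, $\rho=2\beta^2h^2=8h^2n/N$ and
$B=\{\eta\in V^N:\|\eta_j\|\le\rho\text{ for all }j\}$. The inequality $n\le\sqrt N/(8h)$ gives
\begin{equation}\label{eq.rho}
2\rho^2\le\omega,\qquad\sqrt N\rho\le h\le1.
\end{equation}
Answer the queries of the method factor by factor. Use $P_X$ for $z$, the rule of Lemma
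\ref{lem.resist} for $(q,\xi,\xi')$, $P_B$ for $\eta$, and $P_{S_0}$ for $(r_0,r)$. The method
and the last three rules together form a deterministic strategy for querying $P_X$. So we can
fix a value of $(X,z^*)$ for which $z^*$ is compatible throughout the run.

After the run, choose an index $i$ that satisfies Lemma \ref{lem.resist}.iii., is not
exceptional in \eqref{eq.one} for any query, and is not one of the indices that Lemma
\ref{lem.inst}.ii.\ associates with the output. This is possible because $N/4+n+N/100<N$. Put
$$
Y=\conv\{y_1,\ldots,y_n\}\times B,\qquad\eta_j^*=2\beta h^2g_j,\qquad
y^*=(e_i,g_i/\beta,0,\eta^*).
$$
Then $\eta^*\in B$, and $Y$ and $y^*$ lie in the ball of radius $3$. On $Y$, Lemma
\ref{lem.resist}.ii.\ and \eqref{eq.rho} give
$$
0\le h^2q_j\le\ip{\eta_j^*}{\xi'},\qquad
\ip{\eta_j^*}{\eta_j-\eta_j^*}\ge-2\rho^2\ge-\omega.
$$
So \eqref{eq.Y} holds, and Lemma \ref{lem.inst} yields an instance $C$ with index $i$. By Lemma
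\ref{lem.resist}.i., the answers are projections onto $X\times Y\times S_0$. The points $z^*$,
$y^*$ and $(1,e_i)$ are compatible with them, so they are also the projections onto $C$. The
method therefore returns the same output on $C$, and by the choice of $i$ this output is not an
$\eps$-solution.
\end{proof}

Finally, the sublinear bounds depend on (A2).

\begin{theorem}\label{thm.mono}
Let $N\ge2$ and $\eps\le1/16$. Replace {\rm(A2)} by the condition that each $A_i$ is affine,
monotone and $L$-Lipschitz continuous. Every randomized method that solves this class in
$\R^{2N+1}$ uses at least $3N/4-16$ projections.
\end{theorem}
\begin{proof}
In the variables $(q,r_0,r)$ let
$$
A_j(q,r_0,r)=\big(-r_je_j,\ \tfrac12,\ (q_j-1)e_j\big),\qquad
C=\conv\{e_1,\ldots,e_N\}\times S_i,
$$
with $i$ uniformly random. The linear part of $A_j$ is skew and has norm $1$, and we may take
$L=1$, $R=2$. For $x^*=(e_i,0,0)$, the value $\ip{A_jx^*}{x-x^*}$ is $r_0/2-r_j$ if $j\ne i$
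and $r_0/2$ if $j=i$. So $x^*\in F$. If $x\in C$ has $q_i,r_i\le1/8$, testing with $(q,1,e_i)$
gives
$$
\gap_i(x)\ge(1-q_i)(1-r_i)-\tfrac12>\tfrac14\ge\eps LR^2.
$$
Hence a given point is an $\eps$-solution for at most $16$ values of $i$. Run a deterministic
method with $n$ projections, using $S_0$ in place of $S_i$. By \eqref{eq.one}, this is the true
run for all but $n$ indices. The success probability is therefore at most $(n+16)/N$, and
averaging over the choices of a randomized method finishes the proof.
\end{proof}

\begin{remark}
At fixed accuracy the order $N$ in Theorem \ref{thm.mono} is attained. Let $L=R=1$. At $x\in C$
compute all points $y^i=P_C(x-\frac12A_ix)$. Lemma \ref{lem.proj}.i.\ gives
$\gap_i(x)\le6\|x-y^i\|$. If some $\|x-y^i\|$ exceeds $\eps/6$, the extragradient step
$x:=P_C(x-\frac12A_iy^i)$ decreases $\|x-x^*\|^2$ by at least $\frac34\|x-y^i\|^2$ \cite{Kor}.
So $O(N/\eps^2)$ projections suffice.
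\end{remark}

\begin{remark}
Let $\eps\le2^{-8}$. Theorems \ref{thm.det} and \ref{thm.lower} agree up to an absolute
constant for $N\ge\eps^{-2}$. Theorems \ref{thm.rand} and \ref{thm.lower} agree up to a factor
$O(\log N)$ for $N\ge\eps^{-10}$. We have not determined the optimal counts for smaller $N$,
nor whether the logarithm is needed.
\end{remark}

\end{document}
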